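# Recovering the label tree of a hierarchical softmax in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical softmax predicts one of $K$ classes by a sequence of logistic decisions along a binary tree. Fitting it is a convex problem when the tree is given, but the tree itself is usually chosen by heuristics. We prove that the tree can be learned in smoothed polynomial time. Our procedure repeatedly merges the two groups of classes whose pairwise logistic model is best specified. Under overlap conditions, and after an inverse-polynomial random perturbation of the node parameters, it recovers a tree of any shape exactly. The features may be discrete, and their number may be much smaller than $K$. We also determine the feature distributions for which the tree is generically identifiable. When the class probabilities have an inverse-polynomial lower bound, the procedure attains nearly optimal log-loss for every bounded, well-conditioned feature distribution, whether or not the tree is identifiable. Without the perturbation, no polynomial-time algorithm that returns a hierarchical softmax has this guarantee, unless NP = RP.

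**Keywords:** hierarchical softmax · nested dichotomies · logistic regression · structure learning · smoothed analysis

## 1 Introduction

In multi-class classification an object with feature vector $x$ is assigned to one of $K$ classes. In language modelling, tagging and recommendation, $K$ is large and the classes are often placed at the leaves of a binary tree. Each internal node holds a logistic model, and the probability of a class is the product of the probabilities along its path. This model is called the hierarchical softmax (Morin and Bengio, 2005) or a system of nested dichotomies (Frank and Kramer, 2004).

The choice of the tree matters. The chain rule is valid for every tree, but node probabilities which are logistic in one tree are in general not logistic in another. Daniely et al. (2012) showed that a random assignment of classes to leaves gives a large approximation error when there are many more classes than features. There are $(2K-3)!!$ trees, so exhaustive search is not feasible. This raises a basic question: given data from a hierarchical softmax, can its tree, or an equally accurate one, be found efficiently?

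Earlier work leaves this question open. Mnih and Hinton (2008) build the tree by clustering, and Melnikov and Hüllermeier (2018) compare several heuristics experimentally. Beygelzimer et al. (2009) and Wydmuch et al. (2018) bound the error of a tree by the errors of its node models, which need not be small in a wrong tree. Choromanska and Langford (2015) and Jernite et al. (2017) prove boosting-type bounds under a weak learning assumption, but these do not imply recovery of the tree or of the class probabilities. Busa-Fekete et al. (2019) study the complexity of minimizing the computational cost of a tree. We are not aware of an earlier polynomial-time guarantee for recovering the tree.

We answer the question positively in the smoothed setting of Spielman and Teng (2004), and negatively in the worst case.

* The tree is recovered exactly in polynomial time, under either of two overlap conditions (Theorems 1 and 2).
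* With $d$ linearly independent features, including the intercept, the tree is generically identifiable if and only if $x$ takes more than $d$ values (Corollary 1).
* Identifiability is not needed for learning an accurate tree (Theorem 3).
* Without smoothing, the latter task is NP-hard (Theorem 4).

Our procedure combines known ingredients. Checking a logistic model with additional variables, called carriers, goes back to Pregibon (1980). Our carriers are related to those of the information matrix test (White, 1982) and to the tail terms of Stukel (1988). Teisseyre (2016) used greedy selection of the best specified logistic model to order the labels of a classifier chain. Benson et al. (2016) recover nested logit trees by tests for siblings, using choices from varying sets of alternatives.

The main difficulty is to prove that polynomially many carriers expose every wrong merge. The log-odds of two non-siblings form a network with up to $K$ hidden units, and its nonlinear part could be nearly orthogonal to the carriers. We show that this cannot persist when one node parameter is moved slightly.

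Section 2 defines the model and Section 3 describes the procedure. Recovery of the tree is studied in Section 4, and prediction in Section 5. Section 6 concludes, and Section 7 contains the proofs.

## 2 Hierarchical softmax (HSM) model

We observe $n$ independent copies of $(x,y)$, where $y\in[K]=\{1,\dots,K\}$ and $x\in\mathbb R^d$, with $K\ge3$ and $d\ge2$. The first coordinate is the intercept, $x_1=1$. Let $\sigma(t)=1/(1+e^{-t})$, so that $\sigma'(t)=\sigma(t)\sigma(-t)$.

Let $T$ be a rooted binary tree with leaves $[K]$. We identify each node with the set of leaves below it, and $T$ with the family of these sets. For $A\subseteq[K]$ write $p_A(x)=P(y\in A\mid x)$. The HSM model states that every internal node $v$, with children $A$ and $B$, has a parameter $w_v\in\mathbb R^d$ such that
$$
p_A(x)=p_v(x)\,\sigma(w_v^\top x),\qquad p_B(x)=p_v(x)\,\sigma(-w_v^\top x). \tag{1}
$$

The tree, the distribution of $x$ and vectors $w_v^0$ are chosen arbitrarily. The parameters are then
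$$
w_v=w_v^0+\rho\,\zeta_v, \tag{2}
$$
where the $\zeta_v$ are independent standard normal vectors, drawn once before sampling.

A single number $M\ge2$ measures the size of the problem. We always assume that
$$
d\le M,\qquad K\le M,\qquad \|x\|\le M\ \text{a.s.},\qquad \rho\ge 1/M .
$$
A statement holds *for typical parameters* if it fails with probability at most $1/M$ over (2). The letter $C$ denotes absolute constants, which may change from line to line.

For a measurable set $G\subseteq\mathbb R^d$, write $1_G$ for the indicator of $x\in G$ and define
$$
\Sigma_G=E[1_G\,xx^\top],\qquad 
\kappa^2(G)=\sum_{i,j=1}^d\min_{\beta\in\mathbb R^d}E\big[1_G\,(x_ix_j-\beta^\top x)^2\big].
$$
For $G=\mathbb R^d$ we write $\Sigma$ and $\kappa^2$. The number $\kappa^2$ measures how far products of features are from being linear. For example, $\kappa^2\ge1$ if $d\ge3$ and $x_2,\dots,x_d$ are independent uniform signs.

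## 3 Selection of the tree

By (1), the log-odds of two siblings are linear in $x$. Other pairs behave differently. If $K=3$ and $v=\{1,2\}$ is a node, then, with a suitable orientation of the parameters,
$$
\log\frac{p_1(x)}{p_3(x)}=w_{[3]}^\top x+\log\sigma(w_v^\top x).
$$
We therefore look for pairs whose logistic model is correctly specified.

### 3.1 A measure of misspecification

For disjoint nonempty sets $A,B\subseteq[K]$ and $u\in\mathbb R^d$, define the loss, the overlap and the residual by
$$
\begin{aligned}
L_{AB}(u)&=-E\big[1_{y\in A}\log\sigma(u^\top x)+1_{y\in B}\log\sigma(-u^\top x)\big],\\
J_{AB}(u)&=E\big[1_{y\in A\cup B}\,\sigma'(u^\top x)\big],\\
e_{AB}(u)&=1_{y\in A}\,\sigma(-u^\top x)-1_{y\in B}\,\sigma(u^\top x).
\end{aligned}
$$
The set $\mathcal C(u)$ of carriers consists of the functions
$$
\sigma(\pm u^\top x)\,x_ix_jx_k\quad(1\le i,j,k\le d),\qquad\quad (\pm u^\top x-b)_+\quad(b=0,1,2,\dots).
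$$
Our measure of misspecification is
$$
S_{AB}(u)=\sup_{c\in\mathcal C(u)}\big|E[e_{AB}(u)\,c(x)]\big| .
$$
All three of $L$, $J$ and $S$ are unchanged when $(A,B,u)$ is replaced by $(B,A,-u)$. Every monomial of degree at most three is a sum of two carriers, because $x_1=1$ and $\sigma(t)+\sigma(-t)=1$. Carriers with $b\ge M\|u\|$ vanish. We write $\hat L,\hat J,\hat S$ for the sample versions.

### 3.2 Procedure for finding the tree

**Algorithm 1.** The input is the sample, a radius $U$ and an overlap level $m\ge0$.

1. Start with the groups $\{1\},\dots,\{K\}$.
2. For each pair of current groups $A,B$, compute $\hat u_{AB}$ minimizing $\hat L_{AB}$ over $\|u\|\le U$, up to an additive error $1/n$.
3. Call a pair eligible if $\hat J_{AB}(\hat u_{AB})\ge m/2$. Choose the eligible pair with the smallest $\hat S_{AB}(\hat u_{AB})$, or any pair if none is eligible.
4. Replace the chosen groups by their union, and give the new node the parameter $\hat u_{AB}$.
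5. Repeat steps 2–4 until one group remains. Return the tree $\hat T$ and its model $\hat p$.

The algorithm solves $O(K^2)$ distinct convex problems. With projected gradient descent its running time is polynomial in $n$, $M$ and $U$.

## 4 Consistency of the tree selection

Our first result applies to discrete as well as continuous features. It is proved in Section 7.2.

**Theorem 1.** *Let $G$ be a set which does not depend on the perturbation. Assume that:*

1. *$\lambda_{\min}(\Sigma_G)\ge1/M$,*
2. *$\kappa^2(G)\ge1/M$.*

*Then the following holds for typical parameters. If*

3. *$p_k(x)\ge1/M$ for all $k\in[K]$ and almost all $x\in G$,*

*then Algorithm 1 with $U=M^2$, $m=0$ and $n\ge M^C$ returns $\hat T=T$ with probability at least $1-1/M$.*

The algorithm does not need to know $G$, and the classes may be almost perfectly separated outside $G$. The first assumption is the usual condition on the design. The second excludes designs on which all functions are nearly linear. The third requires a region in which all classes occur. If the depth is $h$ and $|w_v^\top x|\le b$ on $G$, then $p_k\ge(1+e^b)^{-h}$ there. This bound is inverse-polynomial in $K$ for $h=O(\log K)$ and constant $b$.

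The perturbation changes $\log p_k(x)$ by at most $\rho\|x\|\sum_v\|\zeta_v\|$. Hence a lower bound on the unperturbed probabilities is preserved, up to a constant factor and with high probability, when $\rho$ is a sufficiently small inverse polynomial.

Positivity of $\kappa$ turns out to be the exact condition for generic identifiability (see Section 7.3).

**Corollary 1.** *Let $x$ be bounded and $\Sigma$ invertible.*

1. *If the support of $x$ has more than $d$ points, then for every $T$ and Lebesgue-almost all parameters, no HSM with another tree defines the same conditional distribution.*
2. *Otherwise, every tree represents every strictly positive conditional distribution.*

In a deep tree there may be no region common to all classes. For continuous features it is enough to impose conditions on one node at a time. The proof is in Section 7.4.

**Theorem 2.** *Let $m\ge1/M$. Assume that:*

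1. *$P(|q(x)|\le t)\le M\sqrt t$ for all $t>0$ and all polynomials $q$ in $x_2,\dots,x_d$ of degree at most two whose largest absolute coefficient is $1$.*

*Then the following holds for typical parameters. If every internal node satisfies*

2. *$\|w_v\|\le M$ and $E[p_v(x)\,\sigma'(w_v^\top x)]\ge m$,*
3. *$P(\sigma'(w_v^\top x)<1/M)\le m/20$,*

*then Algorithm 1 with $U=M^2$, level $m$ and $n\ge M^C$ returns $\hat T=T$ with probability at least $1-1/M$.*

By the inequality of Carbery and Wright (2001), the first assumption holds for features uniform on $[-1,1]^{d-1}$, and for standard normal features conditioned on a large ball. The second says that siblings overlap. The third says that no node is nearly deterministic too often. Classes which are far apart in the tree need not overlap.

## 5 Prediction without identifiability

When $\kappa$ is very small, the tree may be impossible to recover. In that case, however, every tree is nearly correct. This lets us remove the assumption on $\kappa$ when the aim is prediction. The excess log-loss of $\hat p$ is
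$$
\mathcal E(\hat p)=E\sum_{k=1}^Kp_k(x)\log\frac{p_k(x)}{\hat p_k(x)} .
$$

**Theorem 3.** *Assume that:*

1. *$\lambda_{\min}(\Sigma)\ge1/M$.*

*Then the following holds for typical parameters. If*

2. *$p_k(x)\ge1/M$ almost surely, for all $k$,*

*then Algorithm 1 with $U=M^{18}$, $m=0$ and $n\ge M^C$ returns an HSM with $\mathcal E(\hat p)\le1/M$, with probability at least $1-1/M$.*

Increasing $M$ weakens the assumptions. Thus accuracy $\varepsilon$ and failure probability $\delta$ are obtained in time polynomial in $M$, $1/\varepsilon$ and $1/\delta$.

The perturbation cannot be omitted, even for very regular features.

**Theorem 4.** *Suppose that a randomized algorithm runs in time polynomial in $M$ and returns, with probability at least $1/2$, an HSM with $\mathcal E(\hat p)\le1/M$ whenever the data come from an unperturbed HSM satisfying assumptions 1 and 2 of Theorem 3. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if $(x_2,\dots,x_d)$ is uniform on $[-1,1]^{d-1}$.*

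Theorems 3 and 4 are proved in Sections 7.5 and 7.6.

## 6 Conclusions

Under the stated overlap conditions, the tree of a smoothed hierarchical softmax can be found with $O(K^2)$ logistic regressions and polynomially many moment checks. The only obstacle to generic identifiability is a design on which every function is linear, and on such a design the choice of tree has no effect on accuracy. In the worst case, finding an accurate tree is NP-hard.

The exponents given by our proofs are large, and we have not tried to optimize them. Our results do not cover nodes with more than two children. Theorem 4 does not exclude worst-case learners which return a predictor other than an HSM.

## 7 Proofs

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le M^Cb$. Lemmas 2–4 are stated and proved in Section 7.7. For a set $F$ define
$$
\Gamma_F(w)=\sum_{j=1}^d\min_\beta E\big[1_F\,((w^\top x)x_j-\beta^\top x)^2\big].
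$$
The least squares residual is linear in $w$. Therefore $\Gamma_F$ is a positive semidefinite quadratic form, and its trace is $\kappa^2(F)$.

### 7.1 The main lemma

Call two disjoint nodes of $T$ a *wrong pair* if they are not siblings. At least one of them, say $A$, is not a child of their lowest common ancestor. The parent $v$ of $A$ is then disjoint from the other node $B$, so neither $p_v$ nor $p_B$ depends on $w_v$.

Fix all the other parameters. Put $w=\pm w_v$, with the sign chosen so that $p_A=p_v\sigma(w^\top x)$. Define
$$
\omega_{w,u}=p_v\,\sigma(w^\top x)\,\sigma(-u^\top x),\qquad r_{w,u}=\omega_{w,u}-p_B\,\sigma(u^\top x).
$$
Then $r_{w,u}=E[e_{AB}(u)\mid x]$. We write $S(w,u)$ for $S_{AB}(u)$. Expanding the right-hand side verifies the identity
$$
(p_A+p_B)\,\sigma'(u^\top x)=\omega_{w,u}-\sigma(-u^\top x)\,r_{w,u}. \tag{3}
$$

For $N\ge M$, call $(w,u)$ *$N$-regular* if $\|w\|\le N$ and there is a set $F$ such that
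$$
\omega_{w,u}\ge\tfrac1N\ \text{ and }\ \sigma'(w^\top x)\ge\tfrac1N\ \text{ a.s. on }F,\qquad
\lambda_{\min}(\Sigma_F)\ge\tfrac1N,\qquad \Gamma_F(w)\ge\tfrac1N .
$$

**Lemma 1.** *For every $\tau>0$, the set of $w$ for which some $N$-regular pair $(w,u)$ satisfies $S(w,u)\le\tau$ is contained in a set of probability at most $N^C\tau$.*

*Proof.* In this proof $\lesssim$ hides powers of $N$. We may assume that $\tau\le N^{-C}$ for a large $C$, since otherwise the claim is trivial.

*Step 1: some coordinate of $w$ has a detectable effect.* Let $(w,u)$ be $N$-regular, and put
$$
\omega=\omega_{w,u},\quad z=w^\top x,\quad s=\sigma(-z),\quad H=E[\omega xx^\top],\quad \psi(x)=H^{-1}x .
$$
We have $N^{-2}I\preceq H\preceq N^2I$. Let $\Pi$ be the projection onto linear functions for the inner product $E[\omega fg]$, and set
$$
q_j=(I-\Pi)(z\psi_j).
$$
Each $q_j$ is a polynomial of degree at most two with coefficients $\lesssim1$ in absolute value, and $E[\omega q_jx]=0$.

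Let $\tilde x$ be an independent copy of $x$, and mark functions of $\tilde x$ with a tilde. With $k=x^\top H^{-1}\tilde x$, Lemma 3 gives
$$
\sum_jE[\omega s x_jq_j]=\tfrac12E\big[\omega\tilde\omega\,(s-\tilde s)(z-\tilde z)\,k^2\big]. \tag{4}
$$
The integrand is nonpositive, because $s$ is a decreasing function of $z$. Since $\sigma'$ is unimodal, $|s-\tilde s|\ge|z-\tilde z|/N$ when $x,\tilde x\in F$. Hence the absolute value of (4) is at least
$$
\frac1{2N^3}\,E\big[1_F\tilde 1_F\,(z-\tilde z)^2k^2\big]. \tag{5}
$$

Let $R$ be the Gram matrix, for the inner product $E[1_Ffg]$, of the residuals of $zx_1,\dots,zx_d$ after regression on $x$. Then $\operatorname{tr}R=\Gamma_F(w)$. For fixed $\tilde x$, the function $(z-\tilde z)k$ differs from $\sum_j\tilde\psi_j\,zx_j$ by a linear function of $x$. The expectation in (5) is therefore at least
$$
E[\tilde1_F\,\tilde\psi^\top R\,\tilde\psi]=\operatorname{tr}(RH^{-1}\Sigma_FH^{-1})\ge N^{-5}\operatorname{tr}R\ge N^{-6}.
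$$
Since $2d\le N^2$, some index $j$ satisfies
$$
|E[\omega sx_jq_j]|\ge N^{-11}. \tag{6}
$$

Let $Z_j$ be the set of $w$ with $\|w\|\le N$ for which some $u$ satisfies $S(w,u)\le\tau$, $H\succeq N^{-2}I$ and (6). It is a projection of a closed subset of $\mathbb R^{2d}$, so it is $\sigma$-compact and measurable. The set in the lemma is contained in $\bigcup_jZ_j$.

*Step 2: nearby points of $Z_j$ on a coordinate line are very close.* Let $w\in Z_j$, with witness $u$. Let $w^*\in Z_j$ be obtained by adding $t$ to the $j$-th coordinate of $w$, and denote its witness by $u+h$. We claim that there is $t_0=N^{-C}$, not depending on $\tau$, such that
$$
|t|\le t_0\quad\Longrightarrow\quad |t|\lesssim\tau. \tag{7}
$$

We first bound $h$. Let $L$ be the loss $L_{AB}$ under the parameter $w$, so that $\nabla L(u)=-E[r_{w,u}x]$. Both $S(w,u)$ and $S(w^*,u+h)$ are at most $\tau$, and $|r_{w^*,u+h}-r_{w,u+h}|\le N|t|$. Consequently
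$$
\|\nabla L(u+h)-\nabla L(u)\|\lesssim\tau+|t| .
$$
By (3), the entries of $\nabla^2L(u)-H$ are at most $\tau$ in absolute value, so $\nabla^2L(u)\succeq I/(2N^2)$. As $\sigma'(a+b)\ge e^{-|b|}\sigma'(a)$, the Hessian is at least $I/(2eN^2)$ within distance $1/N$ of $u$. It is positive semidefinite everywhere. Integration along the segment from $u$ to $u+h$ gives
$$
\min(\|h\|,1/N)\lesssim\tau+|t| .
$$
When $\tau$ and $t_0$ are small enough, this forces $\|h\|\lesssim\tau+|t|$.

As a function of $w^\top x$ and $u^\top x$, the residual $r_{w,u}$ has second derivatives bounded by $1$. Taylor's formula and (3) give
$$
r_{w^*,u+h}-r_{w,u}=t\,\omega sx_j-\omega\,h^\top x+\sigma(-u^\top x)\,r_{w,u}\,h^\top x+\Delta,
$$
where $|\Delta|\le N^2(|t|+\|h\|)^2$. Multiply by $q_j$ and take expectations. The left-hand side is $\lesssim\tau$ in absolute value. The second term on the right vanishes, by the choice of $q_j$. The third is a combination of carrier moments, and is $\lesssim\tau\|h\|$ in absolute value. By (6),
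$$
|t|\lesssim\tau+t^2 .
$$
After decreasing $t_0$, the term $t^2$ can be absorbed into the left-hand side. This proves (7).

*Step 3: the probability of $Z_j$.* Condition on all coordinates of $w$ except the $j$-th, and partition the remaining line into intervals of length $t_0$. By (7), the part of $Z_j$ in each interval has diameter $\lesssim\tau$. The conditional density is normal, hence unimodal and bounded by $1/\rho$. The sum of its suprema over the intervals is at most $1/t_0+3/\rho\lesssim1$. Thus $P(Z_j)\lesssim\tau$, and summing over $j$ completes the proof. ∎

### 7.2 Proof of Theorem 1

Under assumption 3, $\sigma(\pm w_v^\top x)\ge1/M$ on $G$. Together with assumption 1, this yields
$$
|w_v^\top x|\le\log M\ \text{ and }\ \sigma'(w_v^\top x)\ge\frac1{2M}\ \text{ on }G,\qquad \|w_v\|\le\sqrt M\log M\le M^2. \tag{8}
$$

Fix a wrong pair and use the notation of Section 7.1. The form $\Gamma_G$ has a unit eigenvector $\theta$ with eigenvalue at least $\kappa^2(G)/d\ge M^{-2}$. Since $P(|\theta^\top w|\le M^{-6})\le M^{-5}$, we have
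$$
\Gamma_G(w)\ge M^{-14} \tag{9}
$$
except with probability $M^{-5}$.

Suppose that assumption 3 and (9) hold, and that $S(w,u)\le\tau$. We show that $(w,u)$ is regular if $\tau$ is small. For an integer $b\ge0$, the inequality $\sigma(-t)(t-b)_+\le e^{-b}$ gives
$$
-\tau\le E[r_{w,u}(u^\top x-b)_+]\le e^{-b}-\frac1{2M}P(x\in G,\ u^\top x>b+1).
$$
The carrier $(-u^\top x-b)_+$ bounds the other tail in the same way. Hence the set $F=G\cap\{|u^\top x|\le b+1\}$ satisfies
$$
\pi:=P(x\in G\setminus F)\le4M(e^{-b}+\tau).
$$

If $\pi\le1/(2M^3)$, then $\lambda_{\min}(\Sigma_F)\ge1/(2M)$. By (8), the minimizers $\beta$ in the definition of $\Gamma_F(w)$ then have norm $\lesssim1$. Using the same vectors on $G$ gives
$$
\Gamma_G(w)\le\Gamma_F(w)+M^C\pi,
$$
where $C$ does not depend on $b$. Take $b=\lceil C'\log M\rceil$ for a large absolute constant $C'$, and let $\tau\le e^{-b}$. Then $\Gamma_F(w)\ge M^{-14}/2$. On $F$ we also have $\omega_{w,u}\ge\sigma(-b-1)/M\gtrsim1$. Thus $(w,u)$ is $N$-regular with $N=M^C$.

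Choose $\tau_0=M^{-C}\le e^{-b}$ so small that the bound of Lemma 1 is at most $M^{-5}$. There are at most $2M^2$ wrong pairs, and $2M^2\cdot2M^{-5}\le1/M$. Therefore, for typical parameters, assumption 3 implies
$$
S_{AB}(u)>\tau_0\quad\text{for every wrong pair and every }u\in\mathbb R^d. \tag{10}
$$

Apply Lemma 2 with a sufficiently small $\xi=M^{-C}$. On the event of that lemma, $\hat S_{AB}(\hat u_{AB})$ is below $\tau_0/2$ for all siblings and above $\tau_0/2$ for all wrong pairs.

Suppose that the current groups are nodes of $T$, as they are initially. The sibling of a deepest group is then also a group, so a pair of siblings is available. The algorithm must merge siblings, and the new groups are again nodes of $T$. By induction, $\hat T=T$. ∎

### 7.3 Proof of Corollary 1

Suppose that the support has more than $d$ points. If $\kappa=0$, then by Lemma 4 every Lipschitz function is linear on the support. This is impossible, because Lipschitz functions can take arbitrary values at $d+1$ points. Hence $\kappa>0$.

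Take $w_v^0=0$, $\rho=1$ and $G=\mathbb R^d$. Assumptions 1 and 2 of Theorem 1 hold for all large $M$. Let $E_M$ be the event that assumption 3 holds. Since $x$ is bounded, these events increase to the whole parameter space. Let $Z$ be the event that $S_{AB}(u)=0$ for some wrong pair and some $u$. By (10), $P(Z\cap E_M)\le1/M$. Letting $M\to\infty$ shows that $Z$ has probability zero, and hence Lebesgue measure zero.

Suppose that another tree represents the same distribution. Take a minimal node of that tree which is not a node of $T$. Its children form a wrong pair of $T$ with linear log-odds, so the parameters lie in $Z$.

If the support has at most $d$ points, invertibility of $\Sigma$ shows that they form a basis. Every function on the support is then linear, including $\log(p_A/p_B)$ for all disjoint nonempty $A,B$. ∎

### 7.4 Proof of Theorem 2

Fix a wrong pair. Except with probability $M^{-5}$, the second coordinate of $w$ has absolute value at least $M^{-6}$. Suppose that this bound and assumptions 2 and 3 hold, and that
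$$
J_{AB}(u)\ge m/4,\qquad S(w,u)\le m/20 .
$$
By (3), $E\omega_{w,u}\ge m/5$. Since $\omega_{w,u}\le1$, we get $P(\omega_{w,u}\ge m/10)\ge m/10$. By assumption 3, the set
$$
F=\{\omega_{w,u}\ge m/10,\ \sigma'(w^\top x)\ge1/M\}
$$
has probability at least $m/20$.

Assumption 1 with $t=(m/(40M))^2$ shows that $E[1_Fq^2]\ge mt^2/40\gtrsim1$ for every polynomial $q$ considered there. For linear $q$ this gives $\lambda_{\min}(\Sigma_F)\gtrsim1$. For every $\beta$, the coefficient of $x_2^2$ in $(w^\top x)x_2-\beta^\top x$ is the second coordinate of $w$, so also $\Gamma_F(w)\gtrsim1$. Thus $(w,u)$ is $M^C$-regular.

Apply Lemma 1 and the union bound as in Section 7.2. We obtain $\tau_0=M^{-C}$ such that, for typical parameters, assumptions 2 and 3 imply
$$
J_{AB}(u)\ge m/4\quad\Longrightarrow\quad S_{AB}(u)>\tau_0
$$
for all wrong pairs and all $u$.

Now apply Lemma 2 with a sufficiently small $\xi=M^{-C}$. All siblings are eligible and have statistic below $\tau_0/2$. Every eligible wrong pair has $J_{AB}(\hat u_{AB})\ge m/4$, and hence statistic above $\tau_0/2$. The induction of Section 7.2 completes the proof. ∎

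### 7.5 Proof of Theorem 3

Put $f_{AB}=\log(p_A/p_B)$, and let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws. Define
$$
D_{AB}(u)=E\big[p_{A\cup B}\ \mathrm{kl}(\sigma(f_{AB}),\sigma(u^\top x))\big].
$$
This function differs from $L_{AB}$ by a constant. The chain rule for the divergence gives
$$
\mathcal E(\hat p)=\sum_{\{A,B\}\text{ siblings in }\hat T}D_{AB}(\hat u_{AB}).
$$
Apply Lemma 2 with $M^9$ in place of $M$ and with $\xi=1/(6M^2)$. Since $3K\xi\le1/(2M)$, it suffices to prove that
$$
\min_{\|u\|\le U}D_{AB}(u)\le\frac1{2M^2}\quad\text{for all siblings }A,B\text{ of }\hat T. \tag{11}
$$

If $\kappa^2\ge M^{-9}$, apply Theorem 1 with $M^9$ in place of $M$ and $G=\mathbb R^d$. It gives $\hat T=T$, and the minimum in (11) is zero by (8).

Suppose that $\kappa^2<M^{-9}$, and let $A,B$ be any disjoint nonempty sets. By (8), $\|\nabla\log p_k\|\le\sum_v\|w_v\|\le M^3$. The gradient of $\log p_A$ is a convex combination of such gradients, so $f_{AB}$ is $2M^3$-Lipschitz. Let $u^\top x$ be its least squares approximation. Since $|f_{AB}|\le\log M$ almost surely, $\|u\|\le\sqrt M\log M\le U$. Lemma 4 and the inequality $\mathrm{kl}(\sigma(a),\sigma(b))\le(a-b)^2/8$ give
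$$
D_{AB}(u)\le\tfrac18\cdot4M^6\cdot M\kappa^2\le\frac1{2M^2}.
$$
In both cases the failure probability over the sample is at most $2M^{-9}\le1/M$. ∎

### 7.6 Proof of Theorem 4

We reduce from 3-Partition. An instance consists of positive integers $a_1,\dots,a_{3q}$ and $b$, with $b/4<a_k<b/2$ and $\sum_ka_k=qb$. The question is whether the $a_k$ can be divided into $q$ groups of sum $b$. The problem is NP-complete even when the numbers are written in unary (Garey and Johnson, 1979). We may assume that $q\ge60$.

*The distribution.* Let $x=(1,s_1,\dots,s_q)$, with $s$ uniform on $[-1,1]^q$. Put $z_l=e^{s_l}/q$, so that $1/(3q)\le z_l\le1/20$. Indices of $z$ are read modulo $q$. There are $3q$ *item* classes, with weights $a_k$. There are also classes $(j,i)$, for $1\le j\le q$ and $0\le i<q$, with weights
$$
b\,z_{j+i}\prod_{l=0}^{i-1}(1+z_{j+l}).
$$
Let $W_A$ be the total weight of a set $A$ of classes. It is a multi-affine polynomial in $z$ with nonnegative coefficients. By telescoping, the weight of all classes is
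$$
W=qb\prod_{l=1}^q(1+z_l)\le16qb .
$$
Define $p_A=W_A/W$. Every class has probability at least $c=1/(48q^2b)$, and $\lambda_{\min}(\Sigma)=1/3$.

*A partition gives an HSM.* Join the items of the $j$-th group by nodes with constant odds. Then attach $(j,0),\dots,(j,q-1)$ one at a time. The odds of $(j,i)$ against the set to which it is attached equal $z_{j+i}$, whose logarithm is linear in $x$. The resulting $q$ subtrees have equal weights and can be joined by nodes with constant odds.

*An accurate HSM gives a partition.* Let $\hat p$ be an HSM with $E\|\hat p(x)-p(x)\|_1\le\eta$, where
$$
\eta_1:=480\eta/c<(c/(4q))^2 .
$$
Fix $l$, and consider a point together with its two shifts by $\pm1/2$ in the coordinate $s_l$. If the point is uniform on the part of the cube with $|s_l|\le1/2$, each of the three points has density at most $2$ relative to the law of $x$. Hence some choice makes $\|\hat p-p\|_1\le6\eta$ at all three points. Fix such a triple for each $l$. For every nonempty $A$, the second differences of $\log\hat p_A$ and $\log p_A$ over this triple differ by at most $48\eta/c$.

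Write $W_A=V_0+V_1$, where $V_0$ does not involve $z_l$ and $V_1$ is divisible by $z_l$. The second difference of $\log W_A$ equals $\log(1+\vartheta\,\phi_l(A))$, where
$$
\phi_l(A)=\frac{V_0V_1}{(V_0+V_1)^2},\qquad \vartheta=2\cosh(1/2)-2,
$$
and $\phi_l$ is evaluated at the middle point. The function $t\mapsto\log(1+\vartheta t)$ has derivative at least $1/5$ on $[0,1/4]$. In any HSM, siblings have linear log-odds and node probabilities are log-concave. It follows that
$$
|\phi_l(A)-\phi_l(B)|\le\eta_1\quad\text{for siblings }A,B\text{ of }\hat T, \tag{12}
$$
$$
\phi_l(A)\le\phi_l([K])+\eta_1\quad\text{for nodes }A\text{ of }\hat T. \tag{13}
$$

Let $A_j$ be the sibling of the leaf $(j,0)$. This leaf has weight $bz_j$, so (12) gives $\phi_l(A_j)\le\eta_1$ for all $l$.

Suppose that $W_{A_j}$ contains two distinct monomials. Then $V_0$ and $V_1$ are both nonzero for some $l$. The weight of a class is free of $z_l$, or is $z_l$ or $1+z_l$ times an expression free of $z_l$. Its nonzero contributions to $V_0$ and $V_1$ are therefore at least $cWz_l/(1+z_l)\ge cW/(4q)$. Hence $\phi_l(A_j)\ge(c/(4q))^2$, a contradiction. So $A_j$ is either a single class $(j',0)$ or a set of items.

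Put $f(t)=t/(1+t)^2$, so that $\phi_j([K])=f(z_j)\le1/20$. We apply (13) with $l=j$ to the parent of $(j,0)$.

* If $A_j=\{(j',0)\}$, the value of $\phi_j$ at the parent is $f(z_j/z_{j'})\ge f(e^2)>1/10$. This contradicts (13).
* If $A_j$ is a set of items with sum $b_j\le b-1$, the value is $f(bz_j/b_j)$. Here $(1+1/b)z_j\le bz_j/b_j\le4z_j\le1/5$, and $f'\ge2/5$ on $[0,1/5]$. The value exceeds $f(z_j)$ by at least $2/(15qb)>\eta_1$, which again contradicts (13).

Thus each $A_j$ is a set of items with sum at least $b$. These sets are distinct nodes of $\hat T$. None contains another, since a node strictly containing $A_j$ contains $(j,0)$. They are therefore disjoint. The total sum is $qb$, so they form the required partition.

*The reduction.* Choose $\eta$ inverse-polynomial in $qb$, and let $M\ge2/\eta^2$ be a sufficiently large polynomial in $qb$. By Pinsker's inequality, $\mathcal E(\hat p)\le1/M$ implies the accuracy required above. The distribution can be sampled to polynomially many bits in polynomial time, with exponentially small error. Run the learner for its allotted time, and accept if the sets $A_j$ form a valid partition. This never accepts a negative instance, and it accepts a positive one with probability at least $1/3$. Hence 3-Partition is in RP. ∎

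### 7.7 Auxiliary facts

**Lemma 2.** *Let $U=M^2$, $0<\xi<1$ and $n\ge M^C\xi^{-3}$. With probability at least $1-1/M$, the following hold for all disjoint nonempty $A,B$.*

1. *On the ball $\|u\|\le U$, the functions $\hat L_{AB},\hat J_{AB},\hat S_{AB}$ are within $\xi$ of their population versions.*
2. *$L_{AB}(\hat u_{AB})\le\min_{\|u\|\le U}L_{AB}(u)+3\xi$.*
3. *If $A,B$ are the children of a node $v$ of $T$ with $\|w_v\|\le U$, then*
$$
\hat S_{AB}(\hat u_{AB})\lesssim\sqrt\xi,\qquad \hat J_{AB}(\hat u_{AB})\ge E[p_v\sigma'(w_v^\top x)]-3\sqrt\xi .
$$

*Proof.* There are at most $3^K$ pairs and at most $M^C$ nonzero carriers. All the integrands are bounded by $M^C$ and are $M^C$-Lipschitz in $u$. The ball has a $\xi M^{-C}$-net whose cardinality has logarithm $\lesssim\log(2/\xi)$. Hoeffding's inequality and a union bound give the first claim. The second follows because the optimization error is $1/n\le\xi$.

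For the third claim, orient the pair as in (1). The second claim and Pinsker's inequality give
$$
E\big[p_v\,|\sigma(w_v^\top x)-\sigma(\hat u_{AB}^\top x)|\big]\le\sqrt{3\xi/2}.
$$
The conditional mean of the residual is $p_v(\sigma(w_v^\top x)-\sigma(\hat u_{AB}^\top x))$, and the carriers are bounded by $M^3$. Also $|\sigma'(a)-\sigma'(b)|\le|\sigma(a)-\sigma(b)|$. Both bounds now follow from the first claim. ∎

The next identity is the standard covariance formula for linear statistics of a determinantal process with a projection kernel (see Soshnikov, 2000). We include its short proof.

**Lemma 3.** *Let $0\le\omega(x)\le1$, and let $H=E[\omega xx^\top]$ be invertible. Put $\psi(x)=H^{-1}x$ and $k=x^\top H^{-1}\tilde x$, where $\tilde x$ is an independent copy of $x$. Let $\Pi$ be the projection onto linear functions for the inner product $E[\omega fg]$. Then, for bounded $f$ and $g$,*
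$$
\sum_jE\big[\omega\, f x_j\,(I-\Pi)(g\psi_j)\big]=\tfrac12E\big[\omega\tilde\omega\,(f-\tilde f)(g-\tilde g)\,k^2\big].
$$

*Proof.* For bounded $\varphi$ we have $(\Pi\varphi)(x)=E[\tilde\omega k\tilde\varphi\mid x]$. Moreover,
$$
\sum_jx_j\tilde\psi_j=k,\qquad \sum_jx_j\psi_j=E[\tilde\omega k^2\mid x].
$$
The left-hand side therefore equals $E[\omega\tilde\omega f(g-\tilde g)k^2]$. Exchange $x$ and $\tilde x$, and average the two expressions. ∎

**Lemma 4.** *If $\Sigma$ is invertible and $f$ is $\Lambda$-Lipschitz, then*
$$
\min_\beta E(f(x)-\beta^\top x)^2\le\Lambda^2\kappa^2/\lambda_{\min}(\Sigma).
$$

*Proof.* Apply Lemma 3 with $\omega=1$ and $g=f$, and denote the common value of the two sides by $V(f)$. The left-hand side shows that $V(f)=\operatorname{tr}(\Sigma^{-1}R_f)$, where $R_f$ is the Gram matrix of the functions $(I-\Pi)(fx_j)$.

Since $\Sigma_{11}=1$, the Cauchy–Schwarz inequality gives $a_1^2\le a^\top\Sigma^{-1}a$ for all $a\in\mathbb R^d$. Hence $V(f)\ge(R_f)_{11}=E(f-\Pi f)^2$.

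The right-hand side of Lemma 3 and the Lipschitz property give
$$
V(f)\le\Lambda^2\sum_iV(x_i)\le\frac{\Lambda^2}{\lambda_{\min}(\Sigma)}\sum_i\operatorname{tr}R_{x_i}=\frac{\Lambda^2\kappa^2}{\lambda_{\min}(\Sigma)} .\qquad∎
$$
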